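\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{prf}[1][Proof]{\par\medskip\noindent\textsc{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{The Frequency of Gaussian Games with a Unique Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We draw an $n$-player, $m$-strategy game with independent standard normal payoffs and ask how often it has exactly one Nash equilibrium, mixed equilibria included. For fixed $n$ and $m\to\infty$, the frequency is
\[
\exp\left(-\Theta\left(\frac{m^{n-1}\log m}{(\log\log m)^{\kappa}}\right)\right),
\]
where $\kappa=2$ for two players and $\kappa=4$ for three or more. For fixed $m$ and $n\to\infty$, it is $\exp(-m^{(1+o(1))n})$. Both estimates also hold for games without a mixed equilibrium, and for those among them that converge under best-response dynamics. In either limit, almost every convergent game with one pure equilibrium therefore has mixed equilibria too.
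\end{abstract}

\begin{keyword}
Unique Nash equilibrium \sep mixed strategies \sep random games \sep large deviations
\MSC 91A10 \sep 91A06 \sep 60F10
\end{keyword}
\end{frontmatter}

\section{Introduction}
Equilibrium analysis gives an unambiguous prediction when a game has exactly one Nash equilibrium. We write PSNE for an equilibrium in pure strategies and MSNE for one in which at least one player randomizes. Every finite game has an equilibrium of one of these kinds (Nash \cite{Nash}).

Wiese and Heinrich \cite{WH} call a game \emph{convergent} if players who best-respond in a fixed cyclic order reach a PSNE from every initial profile. Convergent games with exactly one PSNE form their \emph{Type A}, which they regard as perfectly predictable. They computed the frequency of Type A among $n$-player, $m$-strategy games with independent normal payoffs. It is at least $m^{1-n}$. A Type A game may still have MSNEs, and their paper closes by asking for the frequency of multi-player games with mixed equilibria.

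This leads to three classes of games:
\begin{itemize}
\item games with exactly one Nash equilibrium, of frequency $p^{\rm uni}_{n,m}$;
\item games with no MSNE, of frequency $p^{\rm pure}_{n,m}$;
\item Type A games with no MSNE, of frequency $p^{\rm full}_{n,m}$.
\end{itemize}
The third class lies in the other two. Its members, such as the Prisoners' Dilemma, are predictable in the full sense: there is one equilibrium, and best responses find it. None of the classes can be recognized from pure best responses alone, because mixed equilibria depend on the sizes of the payoffs. We estimate all three frequencies in the ensemble of \cite{WH}.

\subsection{Related Work}
The number of PSNEs in a large random game is asymptotically Poisson(1) (Powers \cite{Pow}, Rinott and Scarsini \cite{RS}). Heinrich et al.\ \cite{Hetal} showed that convergence to a PSNE depends strongly on the playing sequence. Johnston et al.\ \cite{J1,J2} studied the connectivity of best-response graphs, and Karelas et al.\ \cite{KLZ} their cycles.

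McLennan \cite{McL} gave a formula for the expected number of equilibria with a given support. McLennan and Berg \cite{MB} proved that the expected number in two-player games is exponential in $m$, following a statistical mechanics analysis by Berg and Weigt \cite{BW}. B\'ar\'any et al.\ \cite{BVV} used facets of random polytopes to show that two-player Gaussian games have an equilibrium with supports of size at most two, with probability tending to one. These results concern means and typical games, and do not give the rate at which uniqueness becomes rare.

By G\"ul et al.\ \cite{GPS}, a generic game without an MSNE has a unique equilibrium. The closest result to ours is that of Alon et al.\ \cite{ARY}: the frequency of dominance-solvable $m\times m$ games is $m^{-\Theta(m)}$. This is a lower bound for our three frequencies when $n=2$. We know of no earlier determination of their rates of decay.

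\subsection{Our Contribution}
For independent normal payoffs and any fixed number of players, we find the logarithms of the three frequencies up to constant factors as $m\to\infty$. The answer contains a power of $\log\log m$, which changes between two and three players and then stays the same. For fixed $m$ and $n\to\infty$ we show that the frequencies are doubly exponentially small, and we find the leading term of their double logarithms. This answers the question of \cite{WH} on mixed equilibria asymptotically, though not by a closed formula.

\section{Methods}

\subsection{Notation}
Let $n,m\ge2$. The players form $N=\{1,\dots,n\}$, and each has the strategy set $M=\{1,\dots,m\}$. The payoffs $u_i(s)$, for $i\in N$ and $s\in M^n$, are independent standard normal variables. An \emph{environment} $s_{-i}$ lists the strategies of the opponents of $i$, and $u_i(b,\cdot)$ is the vector of payoffs that strategy $b$ earns for $i$ in all environments. Logarithms are natural. We put
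\[
q=m^{n-1},\quad \ell=\log m,\quad L=\log\ell,\quad
\Lambda=\begin{cases}L&n=2,\\ L^2&n\ge3,\end{cases}\quad
R=\frac{q\ell}{\Lambda^2}.
\]
The normal tail is $\bar\Phi$. The norm $\|\cdot\|$ is Euclidean for vectors and payoff arrays, and is the operator norm for square matrices. The positive constants $c,C$ may change from line to line. They depend only on whichever of $n,m$ is held fixed, and the other parameter is taken to be large.

\subsection{Games as Gaussian Vectors}
We rescale mixed strategies to Euclidean length one. A \emph{normalized profile} is a tuple $x=(x^1,\dots,x^n)$ of non-negative unit vectors in $\RR^M$, in which player $i$ uses the probabilities $x^i/\|x^i\|_1$. Put
\[
z^i=\bigotimes_{j\ne i}x^j,\qquad U_i(b)=\ip{u_i(b,\cdot)}{z^i}.
\]
Strategy $b$ has expected payoff $U_i(b)/\|z^i\|_1$. Thus $x$ is an equilibrium exactly when each $x^i$ is supported on maximizers of $U_i$. For fixed $x$, the $U_i(b)$ are independent standard normal variables.

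We use three standard facts.
\begin{itemize}
\item \emph{Gaussian concentration} \cite{Led}. If $F$ is a $1$-Lipschitz function of a standard normal vector and $F_0$ is its mean or a median, then $\PP(F\ge F_0+t)$ and $\PP(F\le F_0-t)$ are at most $e^{-t^2/2}$ for $t\ge0$.
\item \emph{Harris' inequality} \cite{Har}. For independent real variables, an intersection of increasing events has probability at least the product of their probabilities. The same holds for decreasing events.
\item \emph{The Kac--Rice formula} \cite[Ch.~6]{AW}. Let $f$ be a smooth Gaussian field from an open subset of $\RR^d$ to $\RR^{d'}$, with each $f(\phi)$ non-degenerate. If $d'>d$, it has almost surely no zero. If $d'=d$, its zeros have intensity $p_{f(\phi)}(0)\,\EE[|\det f'(\phi)|\mid f(\phi)=0]$, where $p_{f(\phi)}$ is the density of $f(\phi)$.
\end{itemize}

\section{Results}

\subsection{Games with many strategies}
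\begin{theorem}\label{main}
For every $n\ge2$ there are $c,C>0$ such that, for independent standard normal payoffs and all large $m$,
\[
e^{-CR}\le p^{\rm full}_{n,m}\le
\PP\left(\text{there are at most $m^{\log\log\log m}$ MSNEs}\right)\le e^{-cR}.
\]
In particular, if $p$ is any of $p^{\rm uni}_{n,m}$, $p^{\rm pure}_{n,m}$, $p^{\rm full}_{n,m}$, then
\[
\log\frac1p=
\begin{cases}
\Theta\left(m\log m/(\log\log m)^2\right)&n=2,\\
\Theta\left(m^{n-1}\log m/(\log\log m)^4\right)&n\ge3.
\end{cases}
\]
\end{theorem}

Here is an informal account of the rate. A given strategy guarantees a large payoff $t$ with probability about $e^{-qt^2/2}$. As the largest $U_i(b)$ is typically about $\sqrt{2\ell}$, such a strategy upsets equilibria with $\|z^i\|_1\gg\sqrt\ell/t$. Very concentrated equilibria rely on a few unusually large payoffs, so they can be excluded at little further cost. In the most concentrated equilibria that cannot be excluded in this way, two players use weights roughly proportional to $1/j$ for $j\le\log m$. The harmonic sum is about $L$. Each of the two then faces $\|z^i\|_1$ of order $L$, while a third player faces order $L^2$.

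For $n=2$, comparison with \cite{ARY} shows that almost no game with a unique equilibrium is dominance-solvable. The proof also determines how much a typical game must be changed to make its equilibrium unique.

\begin{corollary}\label{distance}
For fixed $n$ and $m\to\infty$, with probability tending to one, the Euclidean distance from $u$ to the set of games with a unique Nash equilibrium lies between $c\sqrt R$ and $C\sqrt R$.
\end{corollary}

\subsection{Games with many players}
\begin{theorem}\label{players}
Fix $m\ge2$. For independent standard normal payoffs, each of $p^{\rm uni}_{n,m}$, $p^{\rm pure}_{n,m}$, $p^{\rm full}_{n,m}$ is $\exp(-m^{(1+o(1))n})$ as $n\to\infty$.
\end{theorem}

\subsection{Mixed equilibria in Type A games}
\begin{corollary}\label{typeA}
Among Type A games, the frequency of those without an MSNE is $e^{-\Theta(R)}$ for fixed $n$ and $m\to\infty$. It is $\exp(-m^{(1+o(1))n})$ for fixed $m$ and $n\to\infty$.
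\end{corollary}

\section{Conclusion}
In large Gaussian games, convergence to a unique PSNE has frequency at least $1/q$, whereas uniqueness among all equilibria has frequency $\exp(-q^{1+o(1)})$ in both limits considered. Nearly all games whose best-response dynamics are perfectly predictable have equilibria that these dynamics never visit.

We have not determined whether $R^{-1}\log p^{\rm uni}_{n,m}$ converges, and our estimates are not meant for small games. The case in which $n$ and $m$ grow together remains open. So does the dependence on the payoff distribution, which plays no role in the frequency of Type A.

\section{Proofs}

\subsection{The lower bound in Theorem \ref{main}}
For every player, call strategy $m$ \emph{safe}, call another $\lceil m/\ell^{10}\rceil$ strategies \emph{guards}, and call the rest \emph{inner}. A profile or environment is inner if all its coordinates are. We impose conditions on three independent groups of payoffs $u_i(s)$: those with $s$ inner, those with $s_i$ safe, and the remaining ones.

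Let $\delta=\ell^{-1/2}$, and let $g$ be the restriction of $u/\sqrt{2\ell}$ to inner profiles. An \emph{inner box} is a product $Q=I_1\times\dots\times I_n$ of non-empty sets of inner strategies. Its \emph{size} is $\sum_i|I_i|$. A \emph{test} on $Q$ is an array $T=(T_1,\dots,T_n)$ in which each $T_i$ is a sum of at most $n$ non-negative product tensors supported on $Q$. For a constant $C_1$, put
\[
\beta(r)=\begin{cases}r-\frac12&r\le\ell^{1/4},\\ r(1+C_1\delta)&r>\ell^{1/4}.\end{cases}
\]
The first lemma uses Harris' inequality as in the usual lower bound for the absence of a subgraph in a random graph \cite{JLR}.

\begin{lemma}\label{inner}
If $C_1$ is large enough, then with probability at least $e^{-Cq}$ all payoffs at inner profiles are at most $\sqrt{2\ell}$, and every test $T$ on an inner box of any size $r$ satisfies
\begin{equation}\label{test}
2\ip gT-\|T\|^2\le\beta(r).
\end{equation}
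\end{lemma}
\begin{prf}
Let $\Xi_Q$ be the supremum of $\ip uT$ over tests on $Q$ of norm one. It is an increasing, $1$-Lipschitz function of $u$. A $\frac1{2n}$-net in each of $n$ unit spheres and a union bound show that the expected maximum of $\ip{u_i}{\cdot}$ over unit product tensors on $Q$ is at most $C\sqrt r$. A test $T$ is a sum of at most $n^2$ non-negative product tensors, each of norm at most $\|T\|$. Hence $\EE\Xi_Q\le C\sqrt r$, and
\[
\PP\left(\Xi_Q>\sqrt{2\ell\beta(r)}\right)\le\exp\left(-\ell\beta(r)+Cr\sqrt\ell\right)\le\tfrac12,
\]
with $C$ independent of $C_1$. There are at most $(nm)^r$ boxes of size $r$. For large $C_1$, these probabilities sum to at most $m^{2/3}$ over all boxes.

Each payoff exceeds $\sqrt{2\ell}$ with probability at most $1/m$. By Harris' inequality, none of these bad events occurs with probability at least $\exp(-2m^{2/3}-2nq)$. Finally, $\ip gT\le\sqrt{\beta(r)}\|T\|$ implies \eqref{test}.
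\end{prf}

\begin{lemma}\label{guards}
With probability at least $e^{-CqL}$, the following hold for every $i$.
\begin{enumerate}
\item[(a)] If $s$ is not inner and $s_i$ is not safe, then $|u_i(s)|\le\ell$.
\item[(b)] For every non-negative unit vector $z$ on inner environments with $\|z\|_1\le\ell$, some guard $b$ has $\ip{u_i(b,\cdot)}z\ge\sqrt{2\ell}-3$.
\item[(c)] In every inner environment some guard earns more than $\sqrt{2\ell}$.
\end{enumerate}
\end{lemma}
\begin{prf}
Property (a) has probability $1-o(1)$. For (b) we use Maurey's sampling argument \cite{Pis}. Put $H=\lceil\ell^6\rceil$. Sums of $H$ coordinate vectors have at most $q^H=e^{O(\ell^7)}$ directions. For a fixed unit vector, the probability that all guards have inner product below $\sqrt{2\ell}-1$ with it is at most $\exp(-e^{\sqrt\ell})$. With probability $1-o(1)$, this happens in none of these directions.

Given $z$, sample $H$ environments from $z/\|z\|_1$, and let $\hat z$ be $\|z\|_1$ times their empirical distribution. Then $\EE\|\hat z-z\|^2\le\ell^{-4}$. Under (a), Hoeffding's inequality shows that $|\ip{u_i(b,\cdot)}{\hat z-z}|>1$ has probability at most $2e^{-\ell^2/2}$ for each guard. So some sample has $\|\hat z\|\ge1-1/\ell$ and error at most $1$ for all guards. This gives (b).

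Conditional on (a), the payoffs remain independent. Property (c) then holds in each environment independently, with probability at least $\ell^{-11}$. Both (b) and (c) are increasing, so Harris' inequality gives total probability at least $\frac12\ell^{-11nq}$.
\end{prf}

The next lemma is deterministic. It is the source of the factor $\log\log m$.

\begin{lemma}\label{scales}
Assume \eqref{test}. Let $x$ be a normalized profile on inner strategies, and put $W_i=\|x^i\|_1$ and $\Pi=\max_{i\ne j}W_iW_j$. Suppose that $\gamma_i\ge0$ and that
\[
U_i(b)\ge\sqrt{2\ell}\,(1-3\delta+\gamma_i)\qquad\text{whenever }x^i_b>0.
\]
Then $1+\sum_iW_i\gamma_i\le C_2\Pi/L^2$, where $C_2$ depends only on $n$.
\end{lemma}
\begin{prf}
Put $\Gamma=\sum_iW_i\gamma_i$ and $k_i=\lceil W_i\rceil\le2W_i$. The support of $x^i$ has at least $W_i^2$ elements, hence at least $k_i$. For an integer $a\ge0$, let $I_i(a)$ consist of its $k_i4^a$ heaviest elements, or the whole support if that is smaller. Ties are broken in a fixed order. These sets form a box of size $r_a\le2n\Pi4^a$.

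Let $x^i_a$ be the restriction of $x^i$ to $I_i(a)$, and let $z^i_a=\bigotimes_{j\ne i}x^j_a$. For $d>a$ define
\begin{gather*}
T_a=\left(\one_{I_i(a)}\otimes z^i_a\right)_{i\in N},\qquad
D_{ad}=\left(\one_{I_i(a)}\otimes(z^i_d-z^i_{d-1})\right)_{i\in N},\\
F_a=r_a(1+C_1\delta)-2\ip g{T_a}+\|T_a\|^2.
\end{gather*}
By \eqref{test}, $F_a\ge0$, and $F_a\ge\frac12$ if $r_a\le\ell^{1/4}$.

The difference $z^i_d-z^i_{d-1}$ telescopes into $n-1$ non-negative product tensors. So $T_d+\eta D_{ad}$ is a test on the $d$-th box for every $\eta\ge0$. Since $z^i_{d-1}$ is a restriction of $z^i_d$, we have $\ip{T_d}{D_{ad}}=\|D_{ad}\|^2$. Thus \eqref{test} gives
\[
2\eta\left(\ip g{D_{ad}}-\|D_{ad}\|^2\right)-\eta^2\|D_{ad}\|^2\le F_d.
\]
Optimizing over $\eta$,
\begin{equation}\label{Dbound}
\ip g{D_{ad}}\le\|D_{ad}\|^2+\|D_{ad}\|\sqrt{F_d}.
\end{equation}
The same telescoping shows that
\[
\|D_{ad}\|\le2^{a-d}w_d,\qquad\text{where }
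w_d=2^d\sum_{i\ne j}\sqrt{k_i}\,\|x^j_d-x^j_{d-1}\|.
\]
Let $\xi_d$ be the $(k_j4^d)$-th largest entry of $x^j$, or $0$ if there is none. Then $\sum_{d\ge0}k_j4^d\xi_d\le\frac43W_j$ and $\|x^j_d-x^j_{d-1}\|\le2^d\sqrt{k_j}\,\xi_{d-1}$. Hence $\sum_d2^d\|x^j_d-x^j_{d-1}\|\le6\sqrt{W_j}$, and
\begin{equation}\label{wsum}
\sum_{d\ge1}w_d\le C\sqrt\Pi.
\end{equation}

Summing the hypothesis over $i$ and $b\in I_i(a)$ gives
\[
\ip g{T_a}+\sum_{d>a}\ip g{D_{ad}}\ge r_a(1-3\delta)+\Gamma.
\]
With $\|T_a\|^2\le r_a$ and \eqref{Dbound}, this yields
\begin{equation}\label{rec}
F_a+\Gamma\le C\delta\Pi4^a+2\sum_{d>a}2^{a-d}w_d\left(w_d+\sqrt{F_d}\right).
\end{equation}

Let $a_*=\lfloor L/10\rfloor$, so that $4^{a_*}\le\ell^{1/7}$ and $\delta\le4^{-a_*}$. Put $\varphi=\sup_{d\ge a_*}2^{a_*-d}\sqrt{F_d}$, which is finite because $F_d$ is eventually constant. Multiply \eqref{rec} by $4^{a_*-a}$ for $a\ge a_*$ and use \eqref{wsum}. We get $\varphi^2\le C\Pi+C\sqrt\Pi\,\varphi$, so $\varphi\le C\sqrt\Pi$.

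For $a\le a_*$, the first term on the right of \eqref{rec} and the terms with $d>a_*$ therefore total at most $C\Pi2^{a-a_*}$. Taking square roots,
\[
\sqrt{F_a+\Gamma}\le C2^{(a-a_*)/2}\sqrt\Pi
+2\sum_{a<d\le a_*}2^{(a-d)/2}\left(w_d+w_d^{1/2}F_d^{1/4}\right).
\]
Let $\Sigma=\sum_{a\le a_*}\sqrt{F_a+\Gamma}$. Summing over $a$ and using \eqref{wsum} and Cauchy--Schwarz gives $\Sigma\le C\sqrt\Pi+C(\sqrt\Pi\,\Sigma)^{1/2}$. Hence $\Sigma\le C\sqrt\Pi$.

The sum $\Sigma$ has at least $L/10$ terms, so $\Gamma\le C\Pi/L^2$. If $\Pi\le L^2$, then $r_a\le\ell^{1/4}$ and $F_a\ge\frac12$ for all $a\le a_*$, so also $1\le C\Pi/L^2$. If $\Pi>L^2$, this last inequality is immediate.
\end{prf}

\begin{prf}[Proof of the lower bound]
Let $t=K_0\sqrt{2\ell}/\Lambda$, where $K_0$ is a constant greater than $2C_2$ and $4\sqrt{C_2}$. Require each safe strategy to earn at least $t$ in inner environments and at least $\ell^4$ in all others. There are at most $Cq\ell^{-10}$ environments of the second kind, so this has probability at least $e^{-CR}$. This event and those of Lemmas \ref{inner} and \ref{guards} are independent. As $qL=o(R)$, all three hold with probability at least $e^{-CR}$. Assume that they do.

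The best response to an inner environment is not inner, and the best response to any other environment is safe. From any profile, all players are therefore safe after $n+1$ moves. The game is of Type A.

Consider any Nash equilibrium. Suppose that some player puts probability greater than $\ell^{-3}$ on non-inner strategies. Every opponent then earns more than $\ell$ from the safe strategy and at most $\ell$ from any other. So all opponents play safe, and then so does this player.

Otherwise, restrict the equilibrium to inner strategies and normalize it to obtain $x$. Put $V_i=\|z^i\|_1=\prod_{j\ne i}W_j$. Let $\theta_i=1-O(\ell^{-3})$ be the probability that the environment of $i$ is inner. A strategy $b$ that is not safe has expected payoff $\theta_iU_i(b)/V_i+O(\ell^{-2})$.

Let $x^i_b>0$. Comparison with the safe strategy gives $U_i(b)\ge V_it/2$. We also have $U_i(b)\ge\sqrt{2\ell}-4$. This follows from comparison with the guards if $V_i\le\ell$, and from the previous inequality if $V_i>\ell$. So Lemma \ref{scales} applies with
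\[
\gamma_i=\max\left\{0,\frac{K_0V_i}{2\Lambda}-1\right\}.
\]
If $n\ge3$, some player has $V_i\ge\Pi$. Then $1+W_i\gamma_i\ge K_0\Pi/(2L^2)$, contradicting the lemma.

If $n=2$, say $W_1\ge W_2$. The lemma gives $V_2=W_1\ge L/\sqrt{C_2}$, so $\gamma_2\ge K_0W_1/(4L)$. Then $W_2\gamma_2\ge K_0\Pi/(4L)$, again contradicting the lemma. Thus the safe profile is the only equilibrium.
\end{prf}

\subsection{The upper bound in Theorem \ref{main}}
We find many equilibria by a second moment argument, show that no small perturbation destroys them all, and apply concentration. Combining second moments with concentration goes back to Frieze \cite{Fri}. Our description of supports by hyperplanes through Gaussian points follows \cite{BVV}.

Put $k=\lceil\ell\rceil$ and $K=700n$. Define $\tau$ by $\bar\Phi(\tau)=k/m$, and put $\tau_1=\tau+1/\tau$ and $\tau_2=\tau+2/\tau$. Then
\[
\tau\sim\sqrt{2\ell},\qquad e^{-\tau^2/2}=\Theta(k^{3/2}/m),\qquad
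\tau_2^2\le2\ell,\qquad\bar\Phi(\tau_1)\ge1/m.
\]
Let $\omega_j=L^{-1/2}$ for $1\le j\le L$, and $\omega_j=K/j+L/k$ for $L<j\le k$. We have $\|\omega\|=1+o(1)$. Let $\Omega$ be the set of unit vectors $y\in\RR^k$ which, after some permutation of coordinates, satisfy $\omega_j/3\le y_j\le3\omega_j$ for all $j$. Every $y\in\Omega$ has
\begin{equation}\label{Omega}
\|y\|_1\le CL,\qquad \frac L{3k}\le y_j\le\frac3{\sqrt L}.
\end{equation}

Let $Y(s)$ be the least value of $\sum_{j\notin S}y_j^2$ over $y\in\Omega$ and $|S|=s$. Then
\begin{equation}\label{Y}
Y(s)\ge\frac{(k-s)L^2}{9k^2},\qquad
Y(s)\ge\begin{cases}1/27&s\le L/2,\\ K^2/(144s)&L/2<s\le k/4.\end{cases}
\end{equation}
The last two bounds come from the indices $j\le L$ and $2s<j\le4s$, respectively.

Call an invertible $k\times k$ matrix $A$ \emph{good} if
\[
Ay=v\one\text{ for some }y\in\Omega,\ v\in[\tau_1,\tau_2],\qquad
\|A^{-1}\|\le k^2,\qquad|\det A|\le k^2\sqrt{k!}.
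\]
This property is invariant under permutations of rows and of columns. Let $p_0$ be its probability for a standard normal matrix.

\begin{lemma}\label{good}
Let $1\le r,s\le k$, and let $A$ be a standard normal $k\times k$ matrix.
\begin{enumerate}
\item[(a)] $p_0\ge(ckL/m)^k$.
\item[(b)] Given $r$ of its rows, the conditional probability that $A$ is good is almost surely at most $(k^3/m)^{k-r}$.
\item[(c)] Let $A'$ be another such matrix, sharing an $r\times s$ submatrix with $A$ and otherwise independent of it. Then
\[
\frac{\PP(A,A'\text{ good})}{p_0^2}\le
\begin{cases}
k^{6r}m^{r\min\{1-Y(s)/2,\ 18s/L\}}&s<k,\\
k^{3k}m^r&s=k.
\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{prf}
Write $A^{-1}\one=y/v$ with $\|y\|=1$ and $v>0$. Multiply $A$ on the left by a fixed orthogonal matrix taking $\one$ to $\sqrt k\,e_1$. Let $w$ be the first row of the result, and $D$ the matrix of its other rows. Then $Dy=0$ and $\ip wy=\sqrt k\,v$. So $y$ is uniform on the sphere, $\sqrt k\,v$ is the absolute value of a standard normal variable, and $y$, $v$, $DD^{\mathsf T}$ are independent. In the decomposition $\RR y\oplus y^\perp$, the matrix is
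\[
\begin{pmatrix}\sqrt k\,v&w_\perp\\0&D_\perp\end{pmatrix}.
\]
Given $(y,v)$, the vector $w_\perp$ is standard normal and independent of $D_\perp$. The law of $D_\perp$ is invariant under right multiplication by orthogonal matrices. Comparing the Wishart densities with $k$ and $k-1$ degrees of freedom shows that it has density $|\det D_\perp|/b_k$ relative to a standard normal square matrix, where
\[
b_k=2^{(k-1)/2}\,\Gamma(k/2)/\sqrt\pi\ge\sqrt{k!}/k.
\]

(a) A standard normal vector lies in $\prod_j[\sqrt k\,\omega_j,2\sqrt k\,\omega_j]$ with probability at least $(cL/\sqrt k)^k$, and its direction then lies in $\Omega$. Also $\PP(\tau_1\le v\le\tau_2)\ge(ck^{3/2}/m)^k$.

Fix such $y$ and $v$, and note that $k\le\sqrt k\,v\le2k$. The distance $d_j$ of a row of $D$ from the span of the other rows has the $\chi_2$ distribution. So with probability $1-o(1)$ we have $\|D_\perp^{-1}\|^2\le\sum_jd_j^{-2}\le k^3$ and $\|w_\perp\|\le k$, and then $\|A^{-1}\|\le k^2$. Since $\EE\det DD^{\mathsf T}=k!$, the determinant condition also has probability $1-o(1)$. Thus $A$ is good with conditional probability at least $\frac12$, proving (a).

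(b) Let $j=k-r\ge1$. The given rows confine $y$ to a subspace of dimension $j+1$. If $A$ is good, the sum of the other rows has a projection of length at least $j\tau$ on this subspace. The probability of this is
\[
\PP(\chi^2_{j+1}\ge j\tau^2)\le e^{-j\tau^2/2}(e\tau^2)^{(j+1)/2}\le(k^3/m)^j.
\]

(c) The case $s=k$ follows from (b) and $p_0\ge m^{-k}$. Let $s<k$. A good matrix has $|\det D_\perp|/b_k\le k^2$. Hence the law of $A$, given that it is good, is at most $2k^2$ times a mixture of laws $\nu_{y,v}$ with $y\in\Omega$ and $v\in[\tau_1,\tau_2]$. Under $\nu_{y,v}$ the rows are independent, each equal to $vy$ plus a standard normal vector in $y^\perp$.

Restrict such a row to a set $S$ of $s$ coordinates, and put $Y=\sum_{j\notin S}y_j^2\ge k^{-2}$. The restriction has law $N(v\sqrt{1-Y},Y)$ in one direction, and is independently standard normal in the orthogonal ones. Its density relative to the standard normal law has second moment
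\[
\frac1{\sqrt{Y(2-Y)}}\exp\left(\frac{v^2(1-Y)}{2-Y}\right)\le k\,m^{2(1-Y)/(2-Y)}.
\]
The exponent of $m$ is at most $1-Y/2$, and at most $2(1-Y)\le18s/L$.

The ratio in (c) is the second moment of the relative density of the shared submatrix given that $A$ is good. By Jensen's inequality, it is at most $4k^4$ times the supremum of the $r$-th power of the last display. This proves (c).
\end{prf}

A \emph{position} is a product $\alpha=S_1\times\dots\times S_n\subseteq M^n$ with $|S_1|=|S_2|=k$ and $|S_i|=1$ for $i\ge3$. Let $A_\alpha$ and $B_\alpha$ be the payoff matrices of players 1 and 2 on $\alpha$, each with rows indexed by that player's own strategies. If both are good, their vectors in $\Omega$ give $x^2$ and $x^1$, respectively. With the pure strategies of the other players, this defines a normalized profile with support $\alpha$. Write $z^i_\alpha$ and $U^\alpha_i$ for its associated quantities. By \eqref{Omega}, $\|z^i_\alpha\|_1\le C\Lambda$.

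Let $G_\alpha$ be the event that both matrices are good and that $U_i^\alpha(b)\ge\tau_1$ for $i\ge3$ and $b\in S_i$. It depends only on payoffs in $\alpha$. Let $E_\alpha$ be the event that $G_\alpha$ holds and that $U^\alpha_i(b)\le\tau$ for all $i$ and all $b\notin S_i$. On $E_\alpha$ the profile is an MSNE. We have
\[
\PP(G_\alpha)=p_0^2\,\bar\Phi(\tau_1)^{n-2},\qquad
\PP(E_\alpha)=(1+o(1))e^{-nk}\,\PP(G_\alpha).
\]
Let $X$ count the positions for which $E_\alpha$ holds. There are $\binom mk^2m^{n-2}$ positions, so Lemma \ref{good}(a) gives
\begin{equation}\label{mu}
\mu:=\EE X\ge(cL^2)^k.
\end{equation}

For two positions put $r=|S_1\cap S_1'|$ and $s=|S_2\cap S_2'|$. If $r,s\le L^{1/4}$, then on $G_\alpha\cap G_{\alpha'}$ we have $\ip{z^i_\alpha}{z^i_{\alpha'}}=o(1)$ for every $i$, by \eqref{Omega}. Two standard normal variables with correlation $\varrho$ both exceed $t>0$ with probability at most $e^{-t^2/(1+\varrho)}$. So, given the payoffs in $\alpha\cup\alpha'$, each strategy $b\notin S_i\cup S_i'$ independently satisfies both of its constraints with probability $1-2k/m+O(m^{-3/2})$. Therefore
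\begin{equation}\label{survive}
\PP(E_\alpha\cap E_{\alpha'}\mid\text{payoffs in }\alpha\cup\alpha')
\le(1+o(1))e^{-2nk}\,\one_{G_\alpha\cap G_{\alpha'}}
\end{equation}
whenever $r,s\le L^{1/4}$. Call the pair \emph{separated} if in addition $\alpha\cap\alpha'=\emptyset$.

\begin{lemma}\label{pairs}
The sum of $\PP(E_\alpha\cap E_{\alpha'})$ over ordered pairs that are not separated, including those with $\alpha=\alpha'$, is at most $m^{-n+o(1)}\mu^2$.
\end{lemma}
\begin{prf}
Two random $k$-subsets of $M$ share at least $r$ elements with probability at most $(k^2/m)^r$. Disjoint pairs that are not separated thus form a fraction at most $2(k^2/m)^{L^{1/4}}$ of all pairs. For them, $\PP(E_\alpha\cap E_{\alpha'})\le\PP(G_\alpha)^2\le m^C\PP(E_\alpha)^2$, so they are negligible.

Intersecting pairs with given $r,s\ge1$ form a fraction at most
\begin{equation}\label{fraction}
m^{2-n}(k^2/m)^{r+s}.
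\end{equation}
There are $k^2=m^{o(1)}$ choices of $(r,s)$. By symmetry assume $r\ge s$.

\emph{Case 1: $r\le L^{1/4}$.} Lemma \ref{good}(c) for players 1 and 2, and the bound on correlated normal variables for the others, give $\PP(G_\alpha\cap G_{\alpha'})\le m^{o(1)}\PP(G_\alpha)^2$. The claim follows from \eqref{survive} and \eqref{fraction}.

\emph{Case 2: $r>L^{1/4}$ and $s\le k-Kk/L$.} In the ratio $\PP(G_\alpha\cap G_{\alpha'})/\PP(G_\alpha)^2$, player 1 contributes a factor at most $k^{6r}m^{r-rY(s)/2}$. Player 2, whose shared submatrix is $s\times r$, contributes at most $k^{6r}m^s$. Each other player contributes at most $m$. By \eqref{fraction}, the sum over these pairs is at most
\[
2e^{2nk}k^{16r}m^{-rY(s)/2}\mu^2.
\]
From \eqref{Y} we get both $\ell Y(s)\ge KL/10$ and $rY(s)\ge K^2/144$. Hence $m^{-rY(s)/2}\le e^{-rKL/40}m^{-K^2/576}$, and the sum is at most $m^{-n}\mu^2$.

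\emph{Case 3: $s>k-Kk/L$.} Put $j=2k-r-s\le2Kk/L$. Given $\alpha$, there are at most $(km)^j$ choices of $\alpha'$. Condition on $u_i(b,\cdot)$ for all $i$ and $b\in S_i$. This determines $G_\alpha$, and Lemma \ref{good}(b) gives $\PP(G_\alpha\cap G_{\alpha'})\le\PP(G_\alpha)(k^3/m)^j$. The sum is at most $2e^{nk}k^{4j}\mu\le e^{Ck}\mu$. By \eqref{mu}, this is at most $m^{-n}\mu^2$.
\end{prf}

\begin{lemma}\label{robust}
There is $\varepsilon>0$, depending only on $n$, such that with probability at least $2/3$ every game $u+h$ with $\|h\|\le\varepsilon\sqrt R$ has more than $m^{\log L}$ MSNEs.
\end{lemma}
\begin{prf}
On $G_\alpha$, call strategy $b$ of player $i$ \emph{competitive} if $U^\alpha_i(b)\ge0.99\tau$. This includes all $b\in S_i$. Let $\mathcal C_\alpha$ be the set of payoff indices $(i,b,s_{-i})$ with $b$ competitive and $s_{-i}$ in the support of $z^i_\alpha$. We claim that, with probability at least $2/3$,
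\begin{enumerate}
\item[(i)] $X\ge\mu/2$, and all payoffs have absolute value at most $2\sqrt{n\ell}$;
\item[(ii)] $\|\sum_\alpha z^i_\alpha\|\le C\Lambda X/\sqrt q$ for every $i$;
\item[(iii)] $\sum_{\alpha,\alpha'}|\mathcal C_\alpha\cap\mathcal C_{\alpha'}|\le m^{-n+0.1}X^2$.
\end{enumerate}
The sums in (ii) and (iii) run over positions counted by $X$.

By \eqref{survive} and Lemma \ref{pairs}, $\EE X^2\le(1+o(1))\mu^2$. Chebyshev's inequality and a union bound give (i) with probability $1-o(1)$.

For (ii), expand the expected squared norm. Pairs that are not separated contribute at most $m^{-n+o(1)}\mu^2$. By \eqref{survive}, independence and non-negativity, separated pairs contribute at most
\[
2\,\Big\|e^{-nk}\sum_{\text{all }\alpha}\EE[\one_{G_\alpha}z^i_\alpha]\Big\|^2.
\]
By symmetry the $q$ coordinates of this vector are equal, and their sum is at most $C\Lambda\mu$. The expected squared norm is therefore at most $C\Lambda^2\mu^2/q$. For a large enough constant, Markov's inequality and (i) give (ii) with probability at least $0.9$.

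For (iii), note that $\bar\Phi(0.99\tau)\le m^{-0.98}$. Given the payoffs in $\alpha$, the number of competitive strategies outside the supports is binomial with mean at most $nm^{0.02}$. Chernoff's bound and a union bound over the $e^{O(\ell^2)}$ positions show that, with probability $1-o(1)$, all $|\mathcal C_\alpha|\le m^{0.03}$.

Now let $\alpha,\alpha'$ be separated. For $\mathcal C_\alpha$ and $\mathcal C_{\alpha'}$ to meet in an index of player $i$, the supports of $z^i_\alpha$ and $z^i_{\alpha'}$ must meet. This holds for a fraction at most $k^4m^{1-n}$ of pairs, and it forces $S_i\cap S_i'=\emptyset$. Some $b$ must also be competitive for both positions. Condition on payoffs in $\alpha\cup\alpha'$ that satisfy $G_\alpha\cap G_{\alpha'}$ and the payoff bound in (i).
\begin{itemize}
\item A strategy $b\notin S_i\cup S_i'$ is competitive for both with probability at most $m^{-1.96}$.
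\item If $b\in S_i$, then by \eqref{Omega} the known entries of $u_i(b,\cdot)$ have total weight $o(1)$ in $z^i_{\alpha'}$. They contribute $o(\tau)$ to $U_i^{\alpha'}(b)$, and the rest is a centered normal variable of variance at most one. So $b$ is competitive for $\alpha'$ with probability at most $m^{-0.96}$. The case $b\in S_i'$ is symmetric.
\end{itemize}
In each case the strategies other than $b$ independently supply the factor $(1+o(1))e^{-2nk}$ in \eqref{survive}. Adding Lemma \ref{pairs}, the expected number of counted pairs with $\mathcal C_\alpha\cap\mathcal C_{\alpha'}\ne\emptyset$, on the event (i), is at most $m^{-n+0.05}\mu^2$. Markov's inequality gives (iii) with probability $1-o(1)$. This proves the claim.

Assume (i)--(iii), and let $\|h\|\le\varepsilon\sqrt R$. Call an index \emph{heavy} if the corresponding entry of $h$ exceeds $m^{-0.1}$ in absolute value. There are at most $m^{n-0.7}$ heavy indices. By (iii) and Cauchy--Schwarz, at most $m^{-0.3}X$ of the sets $\mathcal C_\alpha$ contain one.

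Put $\zeta_i(s_{-i})=\max_b|h_i(b,s_{-i})|$, so that $\|\zeta_i\|\le\|h\|$. By (ii),
\[
\sum_\alpha\ip{\zeta_i}{z^i_\alpha}\le\varepsilon\sqrt R\cdot\frac{C\Lambda X}{\sqrt q}=C\varepsilon\sqrt\ell\,X.
\]
For small $\varepsilon$, at least $X/2$ counted positions therefore have no heavy index in $\mathcal C_\alpha$ and satisfy $\ip{\zeta_i}{z^i_\alpha}\le\tau/200$ for all $i$. Fix one of them.

Its two matrices change by at most $km^{-0.1}$ in norm. Their inverses have norm at most $k^2$, and vectors in $\Omega$ have coordinates at least $1/k$. Solving the perturbed equations $Ay=v\one$, with the same $v$, thus changes each coordinate of $x^1$ and $x^2$ by a factor $1+O(m^{-0.09})$. Players 1 and 2 are then indifferent on their supports in the game $u+h$.

The value $U_i^\alpha(b)$ of a competitive strategy changes by $o(1/\tau)$. So strategies in $S_i$ have value at least $\tau_1-o(1/\tau)$, and other competitive strategies at most $\tau+o(1/\tau)$. Every remaining strategy has value at most $0.99\tau+\tau/200+o(1)<\tau$. Hence $u+h$ has an MSNE with support $\alpha$. By \eqref{mu}, this gives at least $\mu/4>L^k\ge m^{\log L}$ distinct MSNEs.
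\end{prf}

\begin{prf}[Proof of the upper bound]
Let $\Delta(u)$ be the distance from $u$ to the set of games with at most $m^{\log L}$ MSNEs. It is $1$-Lipschitz, and by Lemma \ref{robust} its median is at least $\varepsilon\sqrt R$. Gaussian concentration gives $\PP(\Delta=0)\le e^{-\varepsilon^2R/2}$. All three classes of games lie in this set, so Theorem \ref{main} follows.
\end{prf}

\subsection{Many players}
\begin{prf}[Proof of Theorem \ref{players}]
With probability $m^{-nq}$, strategy 1 is strictly dominant for every player. This proves the lower bound on all three frequencies.

For the upper bound, put $k=2\lceil n/\sqrt{\log n}\rceil$. Fix pure strategies $a\in M^{n-k}$ for the last $n-k$ players. Let player $i\le k$ use $x^i=(\cos\phi_i,\sin\phi_i,0,\dots,0)$, where $\phi\in(0,\pi/2)^k$. Let $X_a$ count the equilibria of this form. We show that
\begin{equation}\label{face}
\PP(X_a\ge1)\ge e^{-o(n)}.
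\end{equation}

The functions $f_i=(U_i(1)-U_i(2))/\sqrt2$, for $i\le k$, are independent centered Gaussian fields. Their covariances are $\varrho_i=\prod_{j\ne i}\cos\theta_j$, where $\theta=\phi'-\phi$. Let $H_\phi$ be the event that $(U_i(1)+U_i(2))/2\ge U_i(b)$ for all $i\le k$ and $b\ge3$, and that all players $i>k$ are best-responding. These events are jointly independent of $f$, and $X_a$ counts the zeros $\phi$ of $f$ at which $H_\phi$ holds. We have
\[
2^{-mk}m^{k-n}\le\PP(H_\phi)\le m^{k-n}.
\]

The first moment is a computation of the kind made in \cite{McL}. The Jacobian $f'(\phi)$ is independent of $f(\phi)$, with zero diagonal and independent standard normal entries elsewhere. Conditioning on its two off-diagonal blocks of size $k/2$ and applying Jensen's inequality gives $\EE|\det f'(\phi)|\ge(ck)^{k/2}$. Hadamard's inequality gives the upper bound $k^{k/2}$. By Kac--Rice,
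\[
c^k\nu\le\EE X_a\le C^k\nu,\qquad\text{where }\nu=k^{k/2}m^{k-n}\ge1.
\]

Almost surely no two zeros differ in just one coordinate $j$. Otherwise, by linearity, all $f_i$ with $i\ne j$ would vanish at both pure strategies of $j$. This is a non-degenerate system of $2(k-1)$ Gaussian equations in $k-1$ unknowns. We may therefore apply Kac--Rice to $(f(\phi),f(\phi'))$ on the pairs differing in at least two coordinates, where it is non-degenerate.

Conditional on $f(\phi)=f(\phi')=0$, the $f_i$ remain independent and centered, and no variance increases. Second derivatives in a unit direction have variance at most $3$. By Taylor's formula, the derivative of $f_i$ at $\phi$ in the direction $\theta/\|\theta\|$ has conditional $L^2$ norm at most $\|\theta\|$. Take this direction as the first basis vector, expand the determinant along the first column, and apply Hadamard's inequality to the minors. The conditional second moment of $\det f'(\phi)$ is then at most $k^{k+1}\|\theta\|^2$, and the same holds at $\phi'$.

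The density of $(f(\phi),f(\phi'))$ at zero is $(2\pi)^{-k}\prod_i(1-\varrho_i^2)^{-1/2}$. Here $1-\varrho_i^2\ge\frac12\min\{1,\|\theta_{-i}\|^2\}$, and $\|\theta_{-i}\|^2\ge\|\theta\|^2/2$ for all but at most one $i$. Pairs of zeros thus have intensity at most
\[
(Ck)^k\min\{1,\|\theta\|\}^{3-k}\sum_{i\le k}\min\{1,\|\theta_{-i}\|\}^{-1}.
\]
Fix $\rho\ge1$. In polar coordinates, the integral of this bound over $\|\theta\|\le\rho$ is at most $(C\rho)^kk^{k/2}$, because the unit sphere has area at most $(C/\sqrt k)^k$. Its integral over the rest of $[-\pi/2,\pi/2]^k$ is at most $(Ck)^k$.

For $i>k$, the values of $U_i(b)$ at $\phi$ and $\phi'$ have correlation $\prod_j\cos\theta_j\in[0,e^{-\|\theta\|^2/2}]$. As this correlation tends to zero, the probability that player $i$ best-responds at both points tends to $m^{-2}$. Given $\eta>0$, we can therefore fix $\rho$ so that
\[
\PP(H_\phi\cap H_{\phi'})\le(1+\eta)^nm^{2(k-n)}\qquad\text{for }\|\theta\|>\rho.
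\]
For closer pairs we use the bound $m^{k-n}$. Altogether,
\[
\EE X_a^2\le(C\rho)^k\nu+C^k(1+\eta)^n\nu^2.
\]
Since $k=o(n)$ and $\eta$ is arbitrary, $\PP(X_a\ge1)\ge(\EE X_a)^2/\EE X_a^2$ proves \eqref{face}.

Take the $m^{n-k-1}$ vectors $a$ whose coordinate sum is divisible by $m$. Any two differ in at least two coordinates, so the corresponding $X_a$ depend on disjoint sets of payoffs. The number of MSNEs therefore dominates a binomial variable with mean $m^{n-o(n)}$. It is at most one with probability at most $\exp(-m^{n-o(n)})$.
\end{prf}

\subsection{The corollaries}
\begin{prf}[Proof of Corollary \ref{distance}]
The distance is $1$-Lipschitz. Its median $d$ is at least $\varepsilon\sqrt R$ by Lemma \ref{robust}. Theorem \ref{main} and Gaussian concentration give $e^{-CR}\le p^{\rm uni}_{n,m}\le e^{-d^2/2}$, so $d\le C\sqrt R$. Concentration around $d$ completes the proof.
\end{prf}

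\begin{prf}[Proof of Corollary \ref{typeA}]
By \cite[Theorem 1]{WH}, the frequency of Type A is
\[
r^{n-1}+\frac{m-1}{m-r}\left(\left(\frac rm\right)^{n-1}-1\right),
\qquad r=1+\frac{m-1}{m^n}.
\]
Since $(m-1)/(m-r)=(1-m^{-n})^{-1}$, Bernoulli's inequality shows that this is at least $n(m-1)m^{-n}\ge1/q$. The conditional frequency lies between $p^{\rm full}_{n,m}$ and $q\,p^{\rm full}_{n,m}$, and Theorems \ref{main} and \ref{players} apply.
\end{prf}

\end{document}
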